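# How much can an encroaching supplier gain by randomizing its in-house price? Tight bounds beyond the fixed Stackelberg quote

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wadhwa and Kavitha optimize the wholesale and in-house prices of a supplier that also competes with its out-house manufacturer. We ask how far this optimum can be improved when the supplier commits to a lottery over its in-house price and the out-house responds before the draw. Earnings are counted before the supplier's own operating costs.

For their linear demand, under their market-potential assumption and with a positive out-house operating cost, we find the exact supremum of the gain for every substitutability $\varepsilon\in(0,1)$. Its peak is a factor $32/27$.

For markets with finitely many customer types and zero unit costs, the gain is unbounded. With loyal customers and no out-house operating cost, a lottery over $n$ prices can earn a limiting share $(1-1/n)^n$ of the centralized profit while every fixed quote earns a vanishing share, and this constant is optimal. With customers who compare the two offers and value the out-house product in $[1,H]$, the largest gain is $(1+o(1))\ln\ln H$ without an out-house operating cost, and $(1+o(1))\ln H$ with one.

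## I. Introduction

A supplier with an in-house production unit has two ways to influence an independent manufacturer that buys its material. The wholesale price sets that manufacturer's cost, and the in-house price decides how many customers reach it. Wadhwa and Kavitha [1] study this as a Stackelberg game with dedicated customer bases. They find that the best quote may leave both units profitable, run the in-house unit at a loss, or hold the out-house unit *at par*, that is, at zero profit. Their sequel [2] also compares these choices with closing either unit.

Both papers optimize over one fixed pair of prices. A leader that can commit to a price may also be able to commit to a rate of promotions whose dates it does not disclose. If the out-house must keep one price for the season, it then faces a lottery. This can help the supplier because the high price that tempts the out-house depends on the in-house price. When the draw is hidden, no single high price suits all outcomes.

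We measure this advantage against the best fixed quote over all operating regimes, counting earnings before the supplier's own operating costs. The findings are as follows.

(i) In the linear model of [1], under its market-potential assumption and with a positive out-house operating cost, the supremum of the gain is
$$
\Gamma(\varepsilon)=\begin{cases}(1+\varepsilon^2)^2(1-\varepsilon^2), & 0<\varepsilon^2\le 1/2,\\[2pt] (1+\varepsilon^2)^2/(4\varepsilon^2), & 1/2\le\varepsilon^2<1.\end{cases}\tag{1}
$$
Its maximum is $32/27$, at $\varepsilon=1/\sqrt3$ (Theorem 1).

(ii) Keep the loyalty and fall-back behaviour described in [1], but allow arbitrary reservation prices and take all costs to be zero. Fixed quotes can then earn a vanishing share of the centralized profit, while the share of a two-price lottery tends to $1/4$. With $n$ prices the exact limit is $(1-1/n)^n$, and with any number of prices it is $1/e$ (Theorem 2).

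(iii) Suppose instead that customers take the better of the two offers, that unit costs are zero, and that out-house reservation prices lie in $[1,H]$. The largest gain is $(1+o(1))\ln\ln H$ when the out-house has no operating cost. It is $(1+o(1))\ln H$ when such a cost is allowed, and our extremal lottery then holds the out-house at par (Theorem 3).

*Literature Survey.* That a direct channel can restrain a reseller's price is due to Chiang, Chhajed and Hess [3]; see also Arya, Mittendorf and Sappington [4]. These papers, like [1], [2], use deterministic decisions. Commitment to mixed strategies is studied by von Stengel and Zamir [5]. Letchford, Korzhyk and Conitzer [6] study the ratio of mixed to pure commitment, which is unbounded in general games. We evaluate that ratio for encroachment.

Random prices arise in equilibrium with loyal customers in [7], [8]. Wu and Zhao [9] let an online retailer randomize against a rival whose price is constant. None of these sellers supplies its rival.

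The closest quantitative result we know is that of Lucier and Saxena [10]. For two sellers of identical goods and regular value distributions, a leader that randomizes the *allocation* secures $1/4$ of the monopoly revenue, and no mechanism guarantees more than $1/e$. The same two constants occur in Theorem 2, but the game and the statement differ: our leader randomizes a price and, in the extremal markets, earns almost entirely from wholesale.

Our geometric ladders of reservation prices adapt the equal-revenue idea used for linear contracts by Dütting, Roughgarden and Talgam-Cohen [11]. We know of no earlier bounds on the value of randomizing an encroaching supplier's price.

## II. Problem statement

A supplier and its in-house manufacturer $M_i$ form a coalition. A **fixed quote** consists of an in-house price $p\ge0$ and a wholesale price $q\ge0$. A **lottery** consists of $q$ and a finitely supported distribution of $p$.

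The out-house manufacturer $M_j$ sees $q$ and the distribution. It then chooses a price $\tilde p$, or does not operate, so as to maximize its expected utility. Customers see the drawn price. As in [1], $M_j$ operates when indifferent. Other ties may be broken by any rule.

**Market Response.** We consider three kinds of market.

- *Linear markets* [1]. The demands are
$$D_i=(\bar d_i-\alpha_ip+\varepsilon\alpha_j\tilde p)^+,\qquad D_j=(\bar d_j-\alpha_j\tilde p+\varepsilon\alpha_ip)^+,$$
with ceilings $\alpha_ip\le\bar d_i+\varepsilon\bar d_j$ and $\alpha_j\tilde p\le\bar d_j+\varepsilon\bar d_i$. If a unit closes, a fraction $\varepsilon$ of its potential passes to the other.
- *Loyal markets.* There are finitely many customer types, each with a mass, reservation prices $(v_i,v_j)$ and a home manufacturer. A customer buys at home if the price there is at most her reservation price. A fraction $\varepsilon$ of those who refuse try the other manufacturer and apply the same test.
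- *Comparison markets.* There are again finitely many types $(v_i,v_j)$. A customer buys from $M_j$ if $v_j-\tilde p\ge(v_i-p)^+$. Otherwise she buys from $M_i$ if $v_i\ge p$.

**Utilities.** Let $C_S,C_i,C_j$ be the unit costs. If $M_j$ operates, it receives $(\tilde p-q-C_j)D_j-O_j$, where $O_j$ is its operating cost. The coalition earns
$$(p-C_i-C_S)D_i+(q-C_S)D_j .$$
We do not subtract the coalition's own operating costs; they are zero in all our examples. Closing $M_i$ therefore needs no separate treatment. It is weakly dominated by $p=\bar d_i/\alpha_i$ in linear markets under B.1 below, and equivalent to a high $p$ in the other markets.

Let $V$ be the supremum of the earnings over fixed quotes, including those that eliminate $M_j$. Let $L_n$ be the supremum of the expected earnings over lotteries with at most $n$ prices, and let $L=\sup_nL_n$. The **gain** is $L/V$.

The following assumptions hold throughout.

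- **B.1** In linear markets, $O_j>0$, $\bar d_i\ge\alpha_i(C_S+C_i)$ and $\bar d_j\ge\alpha_j(C_S+C_j)+2\sqrt{\alpha_jO_j}$.
- **B.2** In loyal and comparison markets, unit costs are zero and $R:=\max_{p,\tilde p}\tilde p\,D_j(p,\tilde p)>O_j$.

The last two inequalities of B.1 follow from Assumption A.1 of [1]. The inequality in B.2 says that $M_j$ is viable, and it implies $V>0$.

### A. Preliminary analysis and discussions

**Linear markets.** Put
$$x=\alpha_ip,\quad y=\alpha_j\tilde p,\quad w=\alpha_j(q+C_j),\quad a=\bar d_i,\quad b=\bar d_j,\quad s=\varepsilon^2,$$
$$c=\alpha_i(C_i+C_S),\quad c'=\alpha_j(C_j+C_S),\quad k=\sqrt{\alpha_jO_j},\quad r=\alpha_i/\alpha_j .$$
The ceilings become $x\le X:=a+\varepsilon b$ and $y\le Y:=b+\varepsilon a$. Assumption B.1 reads $k>0$, $a\ge c$ and $b\ge c'+2k$. Every $w\ge c'$ is admissible.

After multiplication by $\alpha_i$, the coalition's earnings are
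$$(x-c)(a-x+\varepsilon y)^++r(w-c')(b-y+\varepsilon x)^+ .$$
Eliminating $M_j$ yields $(x-c)(X-x)$, so
$$V\ge V_0:=N^2/4,\qquad N:=X-c>0. \tag{2}$$

**Lemma 1.** *Let $y\in[0,Y]$ and $D=b-y+\varepsilon x$.*

*(i) The fixed quote $(x,w)$ induces the price $y$ if $(y-w)D\ge k^2$ and $0<y-w\le D$, with $y-w=D$ when $y<Y$.*

*(ii) Suppose a lottery induces $y$. Put $\theta=\Pr(D>0)$ and $d=\mathbb E[D\mid D>0]$. Then $\theta d(y-w)\ge k^2$ and $0<y-w\le d$, with $y-w=d$ when $y<Y$.*

**Proof.** In (i), the follower's objective is strictly concave wherever its demand is positive, and the hypotheses are its participation and first-order conditions.

In (ii), participation gives the first inequality, so $\theta>0$ and $y>w\ge0$. The right derivative of $(y-w)\mathbb E D^+$ in $y$ is $\theta(d-y+w)$, and the left derivative is no larger. At the optimum the left derivative is nonnegative. If $y<Y$, the right derivative is also nonpositive. □

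**Loyal and comparison markets.** Here we write $y=\tilde p$. The demand $D_j(p,y)$ is nondecreasing in $p$.

In-house demand is largest when $M_j$ sells nothing, which a large $q$ enforces. Hence the largest possible in-house revenue $I$ satisfies $I\le V$. Let $\Pi$ be the profit of a centralized chain. Then
$$R-O_j\le\Pi,\qquad L\le\Pi\le R-O_j+I. \tag{3}$$

Define $\pi_p(q)=\max\{O_j,\ \max_y(y-q)D_j(p,y)\}$.

**Lemma 2.** *For all $p,q,y\ge0$, with $D=D_j(p,y)$,*
$$yD\le\pi_p(q)+V\big(1+\ln^+(qD/V)\big).$$

**Proof.** We may assume $qD>0$. The function $\pi_p$ is convex. At $u>0$, minus the quantity sold by $M_j$ under the fixed quote $(p,u)$ is a subgradient, and that quantity is at most $V/u$. Thus $\pi_p(u)\le\pi_p(q)+V\ln(q/u)$ for $0<u\le q$. Now use $yD\le\pi_p(u)+uD$ with $u=\min\{q,V/D\}$. □

## III. Linear markets

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and assume B.1.*

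*(i) Every linear market satisfies $L\le\Gamma(\varepsilon)V$, with $\Gamma$ as in (1).*

*(ii) The supremum of $L_2/V$ is $\Gamma(\varepsilon)$, even over markets with $\alpha_i=\alpha_j$ that satisfy Assumptions A.1 and A.2 of [1].*

**Proof.** Part (i) is proved in Appendix A.

For (ii), take $\alpha_i=\alpha_j=1$, $a=1$ and $b=\beta$. Let $O_j=s^2\beta^3$, and let all other costs be zero. Put $x^*=(1+s)/2$, and choose $\beta\le1/4$ so small that $s\beta\le\varepsilon(1-x^*)$. Assumption A.1 of [1] reduces to $\beta\ge2s\beta^{3/2}$, which holds. Its Assumption A.2 is vacuous because $C_i=0$.

Quote $w=Y-s\beta$. Draw $x=X$ with probability $\beta$, and $x=x^*$ otherwise. At prices $y\ge w$, the out-house sells only when $x=X$. Its expected profit before $O_j$ is therefore $\beta(y-w)(s\beta+Y-y)$. This is largest at $y=Y$, where it equals $O_j$. So $M_j$ operates at par, and
$$L_2\ge(1-\beta)\,x^*(1-x^*+\varepsilon Y)\ge(1-\beta)(1+s)^2/4. \tag{4}$$

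If $M_j$ operates under a fixed quote, then $w\le y<\beta+\varepsilon x$. The coalition earns at most
$$x(X-x+\varepsilon y)+y(\beta+\varepsilon x-y)\le x(X-x)+(\varepsilon x+\beta/2)^2. \tag{5}$$
The right side also bounds the earnings from elimination. As $\beta\to0$, its maximum tends to
$$\max_{0\le x\le1}x\big(1-(1-s)x\big)=\frac{(1+s)^2}{4\,\Gamma(\varepsilon)} .$$
Together with (4), this proves (ii). □

**Remarks.** The example keeps the out-house at par by occasionally running the in-house unit at its maximum price. It uses $y>b$, where the linear formula of [1] passes on more customers than $M_j$ has in its own base. The next two sections count customers individually, so this effect is absent there.

## IV. Loyal markets

**Theorem 2.** *Fix $\varepsilon\in(0,1]$ and $n\ge2$, and assume B.2.*

*(i) Every loyal market satisfies*
$$L_n\le(1-1/n)^nR+V\big(2+\ln^+(R/V)\big).$$

*(ii) For every integer $m\ge5$ there is a loyal market with $O_j=0$ and*
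$$1\le\Pi\le1+2/m,\qquad V\le4/m,\qquad L_n\ge(1-1/n)^n-1/m .$$

*Consequently, along markets with $O_j=0$ and $V/\Pi\to0$, the largest possible limit of $L_n/\Pi$ is $(1-1/n)^n$, and that of $L/\Pi$ is $1/e$.*

**Proof.** Part (i) is proved in Appendix A. The last sentence follows from (i), (ii) and (3), because $(1-1/n)^n$ increases to $1/e$. We prove (ii).

*The market.* Put $z=1-1/n$, $g_0=0$, and $g_l=z^{n-l}$ for $1\le l\le n$. There are $n$ segments. When segment $l$ reaches $M_j$, it brings the following customers:

- a mass $g_l-g_{l-1}$ with $v_j=1$;
- for each $h=1,\dots,m$, a *rung* $(l,h)$ with $v_j=(m+1)^{(l-1)m+h}$ and mass $g_{l,h}/v_j$, where $g_{l,h}=g_l\,(1-(h-1)/m)$.

Segment 1 has home $M_j$ and $v_i=0$. Each segment $l\ge2$ has home $M_i$ and $v_i=(l-1)\eta$, and its actual masses are those above divided by $\varepsilon$. Take $\eta>0$ so small that $I\le1/m$.

At any in-house price, the segments reaching $M_j$ are $1,\dots,l$ for some $l$. The price $p=l\eta$ gives exactly these.

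With these segments present, call $g_l$ the *nominal revenue* of the price 1, and $g_{l',h}$ that of the price of rung $(l',h)$, for $l'\le l$. Customers with higher reservation prices add at most $\sum_{u\ge1}(m+1)^{-u}=1/m$ to any nominal revenue. Hence $1\le R\le1+1/m$, and (3) gives the bounds on $\Pi$.

*Fixed quotes.* Suppose $M_j$ sells $D>0$ at a price $y\ge q$. Then $y$ is the reservation price of a group that is present. Let $g$ be its nominal revenue.

We claim that $M_j$ can earn at least $g-2/m$. If $y$ belongs to a last rung, then $g\le1/m$ and the claim is trivial. Otherwise $M_j$ can move from the price 1 to rung $(l,1)$, or from rung $(l',h)$ to $(l',h+1)$. The new price is at least $(m+1)q$, and its nominal revenue $g'$ lies in $[g-1/m,\,1]$. So it earns at least $g'\,m/(m+1)\ge g-2/m$.

The revenue at $y$ is at most $g+1/m$. Therefore $qD\le3/m$, and $V\le4/m$.

*The lottery.* Draw $p\in\{\eta,\dots,n\eta\}$ with $\Pr(p\ge l\eta)=z^{l-1}$. Since $z^{l-1}g_l=z^{n-1}$ for every $l$, each price above 1 has expected revenue at most $\omega:=z^{n-1}+1/m$. At the price 1, the expected demand is
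$$\bar D\ge\sum_{l=1}^nz^{l-1}(g_l-g_{l-1})=z^{n-1}+z^n>\omega ,$$
because $z^n\ge1/4$.

Set $q=1-\omega/\bar D>0$. The price 1 earns $M_j$ exactly $\omega$, and every other price earns less. The coalition receives at least $q\bar D=\bar D-\omega\ge z^n-1/m$. □

## V. Comparison markets

When customers compare offers, $M_j$ can offset any promotion by cutting its own price by the same amount. This limits what a lottery can do, and the limit depends sharply on the operating cost.

**Theorem 3.** *Consider comparison markets satisfying B.2 in which every $v_j$ lies in $[1,H]$. As $H\to\infty$:*

*(i) over markets with $O_j=0$, $\ \sup L/V=(1+o(1))\ln\ln H$;*

*(ii) over markets with arbitrary $O_j\ge0$, $\ \sup L/V=(1+o(1))\ln H$.*

*Both statements also hold with $L_2$ in place of $L$. In (ii), the lower bound is achieved by lotteries that hold $M_j$ at par and earn $(1-o(1))\Pi$.*

**Proof.** The upper bounds are proved in Appendix A. One construction gives both lower bounds.

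*The market.* For an integer $m\ge2$, put
$$\lambda=1-\tfrac1m,\quad K=m^2,\quad\Delta=m\lambda^{-K},\quad R=\lceil m^4\Delta\rceil,\quad R_l=R-\tfrac lm,\quad y_l=R_l\lambda^{-l}.$$
There are levels $l=0,\dots,J$, where
$$(J,O_j)=(m(R-1),\,0)\ \text{ for (i)},\qquad (J,O_j)=(K,\,R-m)\ \text{ for (ii)}.$$
In both cases $J\ge K$, $R_K=R-m$ and $R_J-O_j\le1$. The gaps
$$y_l-y_{l-1}=\lambda^{-l}(R_{l-1}-1)/m$$
are positive, and they exceed $\Delta$ for $l\le K$.

Customers of level $l$ have $v_j=y_l$. Their mass is $\lambda^l/m$ for $l<J$, and $\lambda^J$ for $l=J$. Thus levels $l,\dots,J$ have total mass $\lambda^l$, and $R$ is indeed the maximal out-house revenue.

At each level $l<K$, a mass $f_l\lambda^l$ of these customers are *switchers*, with $v_i=\Delta$. Here $f_0=m/R$, and $f_l=m^2/R$ for $l\ge1$, so $f_l<1/m$. All other customers have $v_i=0$. The switchers have total mass at most $m^3/R$, so $I\le\Delta m^3/R\le1/m$.

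*Fixed quotes.* Let $q>0$ and $t=(\Delta-p)^+$. A switcher of level $l$ will pay $M_j$ at most $y_l-t$. If $M_j$ sells anything, its price is therefore some $y_l$, or some $y_l-t$ with $l<K$.

If $t>0$ and $l<K$, the price $y_l$ is not optimal. Its revenue is $R_l(1-f_l)\le R-m=R_K$, while its quantity $\lambda^l(1-f_l)$ exceeds $\lambda^K$. So $y_K$ is strictly better.

Hence $M_j$ sells $\lambda^l$ at a price $y_l-t'$, where $t'=t$ for $l<K$ and $t'=0$ otherwise. If $l<J$, the price $y_{l+1}-t'$ would sell at least $\lambda^{l+1}$. Optimality gives
$$R_l-(q+t')\lambda^l\ge R_{l+1}-(q+t')\lambda^{l+1},$$
that is, $(q+t')\lambda^l\le1$. If $l=J$, participation gives $q\lambda^J\le R_J-O_j\le1$. Thus $V\le1+1/m$.

*The lottery.* Draw $p=0$ with probability $1/m$, and $p=\Delta$ otherwise. The candidate prices of $M_j$ have these expected revenues.

| Price | Expected revenue |
|---|---|
| $y_0$ | $R(1-f_0/m)=R-1$ |
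| $y_l$, $\ 1\le l<K$ | $R_l(1-m/R)\le R-m$ |
| $y_l-\Delta$, $\ 0\le l<K$ | $R_l-\Delta\lambda^l\le R-m$ |
| $y_l$, $\ l\ge K$ | $R_l\le R-m$ |

Set $q=(m-1)/(1-1/R)$. At $y_0$, the out-house pays $m-1$ in expectation and keeps $R-m\ge O_j$. Every other price leaves it less. Therefore $L_2\ge m-1$ and $L_2/V\ge m-2$. In case (ii), $M_j$ is at par, and $\Pi\le m+1/m$ by (3).

*The range.* Divide all prices and $O_j$ by $y_0$. The largest $v_j$ is then at most $\lambda^{-J}\le e^{J/(m-1)}$. In case (ii), its logarithm is at most $m+2$. In case (i), its logarithm is at most $2R$, and $\ln(2R)\le m+O(\ln m)$. Taking the largest $m$ that $H$ permits gives both lower bounds. □

## VI. Numerical observations

Formula (1) gives the following values.

| $\varepsilon$ | 0.2 | 0.4 | $1/\sqrt3$ | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|
| $\Gamma(\varepsilon)$ | 1.038 | 1.130 | 1.185 | 1.132 | 1.051 | 1.011 |

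With linear demand, fixed quotes are thus nearly optimal at both ends of the loyalty range, and can lose most in the middle. For a concrete instance, take $\varepsilon=1/\sqrt3$ and $\beta=0.01$ in Section III. Then (4) and (5) give $L_2\ge0.44$ and $V\le0.384$, a gain of more than 14%.

## VII. Conclusions

Under B.1, a lottery improves on the best fixed quote in the model of [1] by a factor of at most $32/27$, and this constant cannot be lowered. With arbitrary reservation prices no constant suffices. For customers who compare offers, an out-house operating cost raises the largest gain from about $\ln\ln H$ to about $\ln H$.

These are worst-case statements. They assume that the supplier can commit to the lottery and that the out-house cannot react to the draw. The markets of Sections IV and V also have widely spread reservation prices. We leave open the exact gain for log-concave distributions, and the effect of below-cost promotions in those two sections.

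## Appendix A

### Proof of Theorem 1(i)

Fix a lottery with expected earnings $U$. If $M_j$ does not operate, then $U\le V_0\le V$. Otherwise let $y,\theta,d$ be as in Lemma 1(ii). We use the identities
$$\Gamma-1=s(1-s-s^2)\quad(s\le\tfrac12),\qquad\Gamma-1=\frac{(1-s)^2}{4s}\quad(s\ge\tfrac12).$$

**Case 1: $y\ge b$.** Put
$$x_0=(y-b)/\varepsilon,\qquad h=d/\varepsilon,\qquad t=\sqrt\theta,\qquad\kappa=k/\varepsilon .$$
The out-house demand is $\varepsilon(x-x_0)^+$, so $x_0+h=\mathbb E[x\mid x>x_0]\le X$. Lemma 1(ii) gives $\kappa\le th$.

The in-house earnings are $f(x)=(x-c)(X+sx_0-x)$. With $\mu=(X+sx_0-c)/2>0$, the function $f$ has maximum $\mu^2$, at $c+\mu$. By concavity,
$$U\le t^2\big[f(x_0+h)+r(w-c')d\big]+(1-t^2)\max_{x\le x_0}f(x). \tag{6}$$
By Lemma 1(i), the bracket is what the fixed quote $(x_0+h,w)$ earns.

Suppose first that $x_0\le c+\mu$. The maximum in (6) is then $f(x_0)$. The fixed quote $(x_0+th,\ y-t(y-w))$ induces $y$, with demand $td$. Its earnings exceed the right side of (6) by
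$$(t-t^2)\big[hf'(x_0)+rd(y-c')\big]\ge0 .$$
So $U\le V$.

Now suppose that $x_0=c+\mu(1+g)$ with $g>0$. Then (6) gives
$$U\le t^2V+(1-t^2)\mu^2. \tag{7}$$
From $2\mu=X+sx_0-c$ and $X\ge x_0+h$ we get $(1+s)g+h/\mu\le1-s$. Put $\rho=(1-s)/(1+s)$. Maximizing a linear function of $(g,h/\mu)$ over this triangle gives
$$\gamma:=g+\kappa/\mu\ \le\ g+th/\mu\ \le\ \max\{\rho,\ t(1-s)\}. \tag{8}$$

For $z\in[1,1+\gamma]$, quote $x=c+\mu z$ and $w'=b+\varepsilon x-2k$. Here $x\le x_0+\kappa\le X$ and $w'\ge c'$. By Lemma 1(i), this quote induces the price $b+\varepsilon x-k\le y$. Dropping the nonnegative wholesale earnings,
$$V\ge\mu^2z\big(2-z-s(1+\gamma-z)\big). \tag{9}$$

*(a) Suppose $\gamma\le\rho$.* Let $z^*=\min\{1/(1-s^2),\,1+\rho\}$. The first entry is the minimum exactly when $s\le1/2$. Substitution gives
$$z^*\big(2-z^*-s(1+\rho-z^*)\big)=1/\Gamma .$$
If $z^*\le1+\gamma$, take $z=z^*$ in (9). Otherwise take $z=1+\gamma$, and use $z(2-z)\ge z^*(2-z^*)\ge1/\Gamma$. Either way $\mu^2\le\Gamma V$, and (7) gives $U\le\Gamma V$.

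*(b) Suppose $\gamma>\rho$.* By (8), $\gamma\le t(1-s)$ and $t>1/(1+s)$.

For $s\ge1/2$, take $z=1+\gamma$ in (9). Then (7) gives
$$\frac UV-1\le\frac{(1-t^2)\gamma^2}{1-\gamma^2}\le\frac{t^2(1-t^2)(1-s)^2}{s(2-s)}\le\frac{(1-s)^2}{4s}.$$

For $s<1/2$, take $z=1$. Here $t>2/3$, so $t(1-t^2)\le10/27<3/8$. Thus
$$\frac UV-1\le\frac{(1-t^2)s\gamma}{1-s\gamma}\le\frac38\cdot\frac{s(1-s)}{1-s+s^2}\le s(1-s-s^2).$$
The last step is the inequality $(1-s)^2-s^4\ge\frac38(1-s)$. It holds because $(1-s)^2\ge(1-s)/2$ and $s^4\le(1-s)/8$.

**Case 2: $y<b$.** Now $\theta=1$. With $\bar x=\mathbb Ex$, Lemma 1(ii) gives
$$d=b-y+\varepsilon\bar x=y-w\ge k .$$
Put
$$\delta=\varepsilon(b-y)=\varepsilon d-s\bar x\in(0,N],\qquad x_1=X-\sqrt{\delta N}\in[c,X-\delta].$$
The in-house earnings are $(x-c)(X-\delta-x)^+\le V_0$. We may therefore assume $w>c'$.

Define
$$G_\delta(x)=(x-c)(X-\delta-x)+\big((x-x_1)^+\big)^2 .$$
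This function is concave, is linear on $[x_1,X]$, and vanishes at $c$ and at $X$. Hence it dominates the in-house earnings on $[0,X]$. Jensen's inequality gives
$$U\le\Lambda(d):=G_\delta(\bar x)+rd\,(b+\varepsilon\bar x-c'-2d).$$
The fixed quote $(\bar x,\ b+\varepsilon\bar x-2d)$ induces the demand $d$, so
$$\Lambda(d)\le V+\big((\bar x-x_1)^+\big)^2. \tag{10}$$
It remains to treat $\bar x>x_1$.

*(a) Suppose $s\le1/2$.* Write $\bar x=(1-\nu)x_1+\nu X$. Put $w(x)=w+\varepsilon(x-\bar x)$ and $W(x)=rd\,(w(x)-c')$. We claim that
$$V\ge(x_1-c)\big(X-\delta-x_1-s\nu(X-x_1)\big)+W(x_1)\qquad\text{and}\qquad V\ge W(X). \tag{11}$$

If $w(x_1)\ge c'$, the quote $(x_1,w(x_1))$ induces the demand $d$ at the price $y-\varepsilon\nu(X-x_1)$. This gives the first inequality. If $w(x_1)<c'$, its right side is at most $V_0$.

For the second inequality, note that $w(X)=Y+sb-2d$. If $d\ge sb$, the quote $(X,w(X))$ induces the demand $d$, which suffices. If $d<sb$, use the quote $(X,\ Y-d^2/(sb))$, whose second entry is at least $Y-d\ge w$. It induces the price $Y$ and the demand $sb$. Its wholesale earnings exceed $W(X)$ by $r(sb-d)(Y-d-c')\ge0$. This proves (11).

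Average the two inequalities in (11) with weights $1-\nu$ and $\nu$. Since $G_\delta$ is linear on $[x_1,X]$, we obtain
$$U\le\Lambda(d)\le V+s\nu(1-\nu)(x_1-c)(X-x_1)\le V+\tfrac s4V_0\le\Gamma V,$$
where the last step uses $1-s-s^2\ge1/4$.

*(b) Suppose $s>1/2$.* Keep $\bar x$ fixed, and regard $\delta=\varepsilon d-s\bar x$, $x_1$ and $\Lambda$ as functions of $d$. Lower $d$ to
$$d'=\min\big\{d,\ \max\{b/2,\ \varepsilon\bar x\}\big\}\ \ge\ \max\{k,\ \varepsilon\bar x\}.$$
This does not decrease $\Lambda$. Indeed, the wholesale term is decreasing for $d\ge\max\{b/2,\varepsilon\bar x\}$. Moreover,
$$\partial_\delta G_\delta(\bar x)=-(\bar x-c)+\big(N-(X-\bar x)\sqrt{N/\delta}\,\big)^+\le0,$$
because $\bar x\ge c$ and $\delta\le N$.

By Lemma 1(i), inequality (10) also holds at $d'$, with the corresponding values $\delta'$ and $x_1'$. If $\delta'=0$, then $x_1'=X$ and $U\le V$. Otherwise $d'\le b/2$, so $\delta'+s\bar x=\varepsilon d'\le X/2$. Using $X\ge N$ and $s+1/s\le5/2$,
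$$\bar x-x_1'\le\sqrt{\delta'N}-\frac{\delta'}s-\Big(1-\frac1{2s}\Big)X\le N\Big(\frac s4+\frac1{2s}-1\Big)\le\frac{N(1-s)}4 .$$
Hence $U\le V+(1-s)^2V_0/4\le\Gamma V$. □

### Proof of Theorem 2(i)

Let the lottery use prices $p_1\le\dots\le p_n$ with positive probabilities, repeating a price if necessary. Let $t_l$ be the total probability of the indices $l,\dots,n$.

In-house revenue is at most $V$, so it suffices to bound the wholesale revenue $q\bar D$. Here $\bar D$ is the expected quantity that $M_j$ sells at its chosen price $y$, and we may assume $\bar D>0$. Put $\pi=(y-q)\bar D\ge O_j$ and $\omega=\pi/R\in[0,1]$.

Since $D_j$ is nondecreasing in $p$, every price $u\ge q$ satisfies
$$t_l(u-q)D_j(p_l,u)\le(u-q)\,\mathbb ED_j(p,u)\le\pi .$$
Thus $\pi_{p_l}(q)\le\pi/t_l$. Also $qD_j(p_l,y)\le yD_j(p_l,y)\le R$. Lemma 2 therefore gives
$$yD_j(p_l,y)\le R\gamma_l+\xi,\qquad\gamma_l:=\min\{1,\ \omega/t_l\},\qquad\xi:=V\big(1+\ln^+(R/V)\big).$$
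Take expectations, sum by parts, and subtract $\pi=R\gamma_1$. This yields
$$q\bar D\le\xi+R\sum_{l=2}^nt_l(\gamma_l-\gamma_{l-1}).$$

If $\omega=0$, the sum vanishes. Otherwise $t_l\le\omega/\gamma_l$, and the $n-1$ ratios $\gamma_{l-1}/\gamma_l\le1$ have product at least $\omega$. By the arithmetic–geometric mean inequality, the sum is at most
$$\omega\sum_{l=2}^n\Big(1-\frac{\gamma_{l-1}}{\gamma_l}\Big)\le(n-1)\,\omega\,\big(1-\omega^{1/(n-1)}\big)\le(1-1/n)^n .$$
The last step maximizes $(n-1)z^{n-1}(1-z)$ over $z\in[0,1]$. □

### Proof of the upper bounds in Theorem 3

**Arbitrary $O_j$.** Put $\zeta=(R-O_j)/V$, so that $L/V\le1+\zeta$ by (3). Take $p$ above every $v_i$. At this $p$, the revenue $R$ is attained at a price $y\ge1$, and hence with demand at most $R$.

Let $q_0=HV/\max\{V,O_j\}$. We claim that $\pi_p(q_0)=O_j$. If $V\ge O_j$, then $q_0=H$ and this is clear. If $O_j>V$ and $\pi_p(q_0)>O_j$, the out-house would sell more than $O_j/H$ under the fixed quote $(p,q_0)$. That quote would then earn more than $V$, which is impossible.

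Apply Lemma 2 at $q_0$, and use $R\le(1+\zeta)\max\{V,O_j\}$. We obtain
$$\zeta\le1+\ln H+\ln(1+\zeta).$$
Thus $\zeta\le(1+o(1))\ln H$ uniformly over markets. This proves the upper bound in (ii).

**The case $O_j=0$.** Consider a lottery with $q>0$ under which $M_j$ sells $\bar D>0$ in expectation at a price $y\ge q$. Any other lottery earns at most $V$. Put $\pi=(y-q)\bar D$, and for each drawn price $p$ let $p'=\min\{p,y\}$.

A customer who buys from $M_j$ at $(p,y)$ but not at $(p',y)$ has $v_i>y$. Such customers have mass at most $I/y\le V/y$. Therefore
$$yD_j(p,y)\le yD_j(p',y)+V .$$

Since $p'\le y$, the choice rule gives $D_j(p',u+y)\le D_j(0,u)$ for all $u\ge0$. Together with monotonicity in $p$, this implies
$$\pi_{p'}(q+y)\le\pi_0(q)\le\pi .$$
Apply Lemma 2 at $(p',y)$, with the wholesale price $q+y\le2y$. We get
$$yD_j(p,y)\le\pi+V\big(2+\ln^+(2R/V)\big).$$

Take expectations, subtract $\pi$, and add the in-house revenue. Since $R/V=\zeta$ when $O_j=0$,
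$$L/V\le3+\ln^+(2\zeta)\le\ln\ln H+O(1).$$
This proves the upper bound in (i). □
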